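# ADAPTIVE ESTIMATION AT HIGH CONFIDENCE LEVELS

Claude

*Autonomous unpublished manuscript*

We study how far into the tails adaptation extends in the symmetric location model and the linear regression model. Suppose that the error density has finite Fisher information and that the covariates, fixed in number, have a finite nonsingular covariance matrix. We construct a single spline estimate, using neither the density nor a confidence level, that is asymptotically efficient and has the optimal tail exponent at every deviation $\varepsilon_n$ with $n^{-1/2}\ll\varepsilon_n\ll1$. In the location model this range cannot be enlarged: at deviations of fixed size, no estimate attains the known-density exponent for all densities. As that exponent tends to zero, the largest fraction of it that can be guaranteed is exactly $1/2$ over symmetric unimodal densities and exactly $1/4$ over all symmetric densities.

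*Key words and phrases.* Adaptation, B-splines, moderate deviations, large deviations, Bahadur efficiency.

## 1. Introduction.

An estimate is adaptive, in the sense of Stein (1956), if it does as well without the error density as the best estimate can do with it. The comparison is usually made through the limit law, which describes the error at a fixed confidence level. We ask how small the error probability may become before ignorance of the density has a cost, and what that cost then is. Two models will be used.

MODEL I (Symmetric location).
$$Y_i=\theta+e_i,\qquad i=1,\dots,n,$$
with iid errors whose unknown density $f$ is symmetric about zero.

MODEL II (Linear regression).
$$Y_i=\alpha+X_i^t\beta+e_i,\qquad i=1,\dots,n,$$
with iid errors of unknown density $f$, independent of the iid covariates $X_i\in R^p$. The dimension $p$ is fixed and $\beta$ is to be estimated.

Stone (1975) and Bickel (1982) obtained adaptive estimates for these models when the Fisher information $I$ of $f$ is finite. Hsieh and Manski (1987) and Faraway (1992) proposed choosing the smoothing parameter from the data, and Jin (1992, Theorem 1) proved that such a choice can preserve adaptiveness. Jin's conditions include bounded covariates, a twice differentiable score, monotone tails and a lower bound on the decrements of the spline bias. These theorems all concern the limit law.

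Error probabilities that tend to zero have been studied mostly for known $f$; see Bahadur (1960), Huber (1968), Sievers (1978) and Ermakov (2003). For unknown $f$ the closest work is that of Gupta, Lee and Price (2023). In Model I, for errors of finite variance and a confidence level supplied in advance, they obtain the sharp sub-Gaussian constant, with the information of a smoothed density in place of $I$.

Another line of work allows infinite information but does not seek sharp constants. Compton and Valiant (2025) match the known-density rate for mixtures of symmetric log-concave densities, up to logarithmic factors in the sample size. They also show that, at a fixed confidence level, this is impossible over symmetric unimodal densities. Compton and Schramm (2026) extend the positive result to regression. Wang and Gao (2026) remove the logarithms for symmetric log-concave densities.

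As far as we know, three questions remain open. Can one estimate be adaptive, with the sharp constant, at all error probabilities $e^{-o(n)}$ simultaneously? Can this be done in regression? And what happens at error probabilities $e^{-cn}$?

We answer the first two questions affirmatively, assuming only finite information and a finite nonsingular covariance matrix. Our Theorem 1 contains the conclusion of Jin's theorem in both models, and extends it to a moderate deviation principle over the whole range $n^{-1/2}\ll\varepsilon_n\ll1$. The estimate uses Jin's spline score, but replaces cross-validation by a sequence of corrections of shrinking size (Section 3).

We answer the third question in Model I, where adaptation fails. For small exponents its exact price is a factor 2 in sample size over symmetric unimodal densities, and a factor 4 over all symmetric densities. These factors are attained by estimates built from signs and ranks (Section 4). The theorems are stated in Section 6 and proved in Sections 7–9.

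## 2. Basic setup and notation.

We write both models as $Y_i=X_i^t\beta+e_i$. In Model I, $X_i=1$ and $\beta=\theta$. In Model II, $\alpha$ is absorbed into the errors, which translates $f$ and leaves its information unchanged. Put
$$\phi=f'/f,\qquad I=\int\phi^2f,\qquad \Sigma=E\xi\xi^t,$$
where $\xi=1$ in Model I and $\xi=X-EX$ in Model II. The Euclidean norm is $|\cdot|$, the sample average is $P_n$, and $C$ is a constant that may change between appearances.

In Model I, for an estimate $T$, define
$$R_n(T,f,\varepsilon)=\sup_\theta P_{\theta,f}(|T-\theta|\ge\varepsilon),$$
$$\rho_f(s)=\int\sqrt{f(x-s)f(x+s)}\,dx,\qquad K_f(\varepsilon)=-\log\sup_{s\ge\varepsilon}\rho_f(s).$$
The function $\rho_f$ is uniformly continuous, is less than 1 for $s\ne0$ and vanishes at infinity. Hence $0<K_f(\varepsilon)\le\infty$.

A symmetric $f$ is *unimodal* if it is nonincreasing on $(0,\infty)$. Then $\rho_f$ is nonincreasing on $(0,\infty)$, as one sees by writing $\sqrt f$ as a mixture of indicators of centered intervals.

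## 3. Smoothing on $\phi$.

### 3.1. One correction.

For $k\ge1$ let $B_{k,j}(x)=(1-|kx-j|)_+$. In Model II, $B_k$ is the column vector of the $B_{k,j}$ with $|j|\le k^2$. In Model I it is the vector of odd functions $B_{k,j}-B_{k,-j}$, $1\le j\le k^2$. Its right derivative is $B_k'$.

Let $P_{n,k}$ be the average over those observations with $|X_i|\le k$. Put $\hat\xi_i=1$ in Model I and $\hat\xi_i=X_i-P_{n,k}X$ in Model II, and let $\hat\Sigma=P_{n,k}\hat\xi\hat\xi^t$. For a trial value $b$, with residuals $\bar e_i=Y_i-X_i^tb$, set
$$\hat A=P_{n,k}B_kB_k^t(\bar e)+k^{-2}\mathrm{Id},\qquad \hat D=P_{n,k}B_k'(\bar e),$$
$$\hat a=-\hat A^{-1}\hat D,\qquad \hat I=\hat D^t\hat A^{-1}\hat D.$$
Apart from the ridge term, $\hat a^tB_k$ is the score estimate of Jin (1992), which rests on the partial integration of Cox (1985).

Fix any $r_0>0$ and let $r_k=2^{-k}r_0$. The $k$th correction of $b$ is
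$$N_k(b)=b-(\hat I\hat\Sigma+r_k\mathrm{Id})^{-1}M_k(b)\hat a,\qquad M_k(b)=P_{n,k}\hat\xi B_k^t(\bar e).\tag{1}$$
If no observation has $|X_i|\le k$, we put $N_k(b)=b$.

### 3.2. Combining the corrections.

Start from an initial estimate $b_0$. Let $b_k$ be the point nearest to $N_k(b_{k-1})$ in the closed ball of radius $r_k$ about $b_{k-1}$. Our estimate is
$$\hat\beta_n=b_{\lceil\log_2n\rceil},\tag{2}$$
and is written $\hat\theta_n$ in Model I.

Fine splines are accurate in typical samples but can be misled by rare ones. The radii limit the damage, so that on the scale $\varepsilon$ the estimate behaves as if $k\approx\log_2(1/\varepsilon)$ had been selected. The device is related to Lepski's (1990) method and to the intersection of confidence intervals in Devroye, Lerasle, Lugosi and Oliveira (2016). Here successive corrections are nearly equal, and so no constant factor is lost.

## 4. Knot selection from signs.

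This section concerns Model I, with $n\ge2$. For a trial center $c$, order the observations by increasing $|Y_i-c|$, and let $s_1(c),\dots,s_n(c)$ be the signs of $Y_i-c$ in that order. These signs change only at the Walsh averages $(Y_l+Y_m)/2$, $l\le m$, where we define them by right continuity.

Let $\mathcal V=\{i/n:i\in Z,\ |i|<n\}$. Give $x\in\mathcal V^n$ the weight $w(x)=(2n)^{-2j}$, where $j$ is the number of runs of equal entries in $x$. At most $n^{j-1}(2n)^j$ vectors have $j$ runs, so $\sum_xw(x)\le1$. Define
$$W(c)=\max_{x\in\mathcal V^n}w(x)\prod_{i=1}^n\{1+x_is_i(c)\}.$$
Define $W_+(c)$ and $W_-(c)$ by restricting the maximum to $x\ge0$ and to $x\le0$. Each maximum selects the number and the positions of the knots of a step function, and can be found by dynamic programming. Our estimates are
$$\hat\theta^U=\min\{c:W_+(c)\le W_-(c)\},$$
$$\hat\theta^S=\text{the smallest Walsh average that minimizes }W.$$

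We have $W_+>W_-$ to the left of the sample and $W_+<W_-$ to its right, so $\hat\theta^U$ is a Walsh average. Also $W$ takes the same value on both sides of the sample, so $\hat\theta^S$ minimizes $W$ over $R$. Both estimates are translation equivariant.

Products of this kind are familiar tests of symmetry [see Ramdas, Ruf, Larsson and Koolen (2020)]. Compton and Valiant (2025) also locate the center by searching for imbalance on its two sides.

## 5. Assumptions.

Theorem 1 uses the following conditions.

(A-1) $f$ is absolutely continuous and $I<\infty$.

(A-2) In Model II, $E|X|^2<\infty$ and $\Sigma$ is positive definite.

(A-3) For each $\eta>0$, $\ \limsup_n n^{-1}\log\sup_{\alpha,\beta}P(|b_0-\beta|>\eta)<0$.

REMARK. Condition (A-3) can always be met under (A-2). Let $Z=1$ in Model I and $Z=(1,X^t)^t$ in Model II. With $\lambda(t)=(1+t^2)^{1/2}$, minimize $P_n\{\lambda(Y-Z^t\gamma)/|Z|\}$ and keep the part of $\gamma$ that estimates $\beta$.

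To check (A-3), note that $H(a)=E\{\lambda(e-a)-\lambda(e)\}$ has a unique minimizer $a_0$, which is 0 in Model I. Subtract from the criterion its value at $\gamma_0=(a_0,\beta)$, or at $\gamma_0=\theta$ in Model I. The summands are convex and 1-Lipschitz in $\gamma$. Their mean at $\gamma_0+\delta$ is
$$E[\{H(a_0+Z^t\delta)-H(a_0)\}/|Z|],$$
which is positive for $\delta\neq0$. By Hoeffding's inequality on a finite net, the criterion is positive on the sphere $|\delta|=\eta$ except with exponentially small probability. Convexity then confines every minimizer to the ball.

## 6. Main theorems.

THEOREM 1. *Assume* (A-1)–(A-3). *In either model, the estimate* (2) *has the following properties.*

(i) $\sqrt n(\hat\beta_n-\beta)\to_LN(0,(I\Sigma)^{-1})$.

(ii) *Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, and put $Q(u)=I\,u^t\Sigma u/2$. For every Borel set $U$, with interior $U^\circ$ and closure $\bar U$, all limit points of*
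$$(n\varepsilon_n^2)^{-1}\log P(\hat\beta_n-\beta\in\varepsilon_nU)$$
*lie between $-\inf_{U^\circ}Q$ and $-\inf_{\bar U}Q$.*

*Both statements remain true if the parameters vary with $n$, provided $\alpha$ stays bounded.*

In particular, for each $v\ne0$,
$$P\{|v^t(\hat\beta_n-\beta)|\ge\varepsilon_n\}=\exp\Big\{-(1+o(1))\frac{n\varepsilon_n^2I}{2v^t\Sigma^{-1}v}\Big\}.\tag{3}$$
Since the sequence $\varepsilon_n$ is arbitrary, a diagonal argument shows that $\hat\theta_n$ is efficient in Bahadur's sense:
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Big|\frac{\log P(|\hat\theta_n-\theta|\ge\varepsilon)}{n\varepsilon^2}+\frac I2\Big|=0.$$

Knowledge of $f$ cannot improve (3). Bounds of the next type are classical [Chernoff (1952), Sievers (1978), Ermakov (2003)]; we prove the form that we need.

THEOREM 2 (Known density). *Let $T_n$ be any estimate, possibly depending on $f$ and on the law of $X$.*

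(i) *Assume* (A-1) *and* (A-2), *and let $\varepsilon_n$ be as in Theorem* 1. *The supremum of $P\{|v^t(T_n-\beta)|\ge\varepsilon_n\}$, over any fixed neighborhood in the parameter space, is at least the right side of* (3).

(ii) *In Model I, if $s\ge\varepsilon$ and $\rho=\rho_f(s)>0$, then*
$$R_n(T_n,f,\varepsilon)\ge\tfrac12\rho^n\exp\{-\sqrt{2n(1-\rho)/\rho}\}.$$

Thus no estimate has an exponent greater than $K_f(\varepsilon)$ at a fixed deviation $\varepsilon$. The next theorem needs no assumption on the information.

THEOREM 3 (Upper bounds). *Consider Model I, let $\varepsilon>0$ and write $K=K_f(\varepsilon)$.*

(i) *There is a universal constant $C$ such that, for every $n\ge2$ and every symmetric unimodal density $f$,*
$$R_n(\hat\theta^U,f,\varepsilon)\le\exp(Cn^{1/3}\log^2n)\Big(\frac{1+e^{-K}}2\Big)^n.$$

(ii) *For every symmetric density $f$,*
$$\limsup_{n\to\infty}n^{-1}\log R_n(\hat\theta^S,f,\varepsilon)\le\frac12\log\frac{1+e^{-K}}2.$$

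Since $\log\{2/(1+e^{-K})\}\ge K/2-K^2/8$, these exponents are at least $K/2$ and $K/4$, up to terms of order $K^2$. Neither fraction can be improved, even by an estimate designed for the given $\varepsilon$.

THEOREM 4 (Lower bounds). *Let $\varepsilon>0$, $0<\eta\le1$ and $\kappa\in\{1/4,1/2\}$. For every sufficiently small $K_0>0$ there are infinitely differentiable symmetric densities $f_0,f_1$, unimodal if $\kappa=1/2$, with finite information and $K_0\le K_{f_i}(\varepsilon)\le2K_0$, for which the following hold.*

(i) *For every $n$ and every estimate $T$,*
$$\max_{i=0,1}R_n(T,f_i,\varepsilon)\ge\tfrac12\exp\{-(\kappa+\eta)nK_0-2\sqrt{nK_0}\}.$$

(ii) *For each $i$ there are estimates $T_n$, depending on $f_i$, such that $n^{-1}\log R_n(T_n,f_i,\varepsilon)\to-K_{f_i}(\varepsilon)$.*

REMARK 1. Theorem 4 shows that adaptation fails as soon as $\varepsilon_n$ is constant, even among densities covered by Theorem 1. Measuring a procedure by a guaranteed fraction of the known-model exponent follows Feder and Merhav (2002).

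REMARK 2. The estimate $\hat\theta^S$ satisfies (A-3), as does $\hat\theta^U$ for unimodal $f$. Started from either one, $\hat\theta_n$ moves by at most $r_0$. It therefore satisfies Theorem 1 and, for $\varepsilon>r_0$, the corresponding part of Theorem 3 with $K=K_f(\varepsilon-r_0)$.

REMARK 3. Theorem 1 is pointwise in $f$. Theorem 3(i) is uniform, but is informative only when $nK$ exceeds a multiple of $n^{1/3}\log^2n$. We have not determined the price of adaptation for large $K$, or for fixed deviations in Model II.

## 7. Adaptiveness of the estimates.

We prove Theorem 1. The population versions of the quantities in Section 3 are
$$A_k=\int B_kB_k^tf+k^{-2}\mathrm{Id},\quad D_k=\int B_k'f,\quad a_k=-A_k^{-1}D_k,$$
$$\phi_k=a_k^tB_k,\qquad I_k=D_k^tA_k^{-1}D_k.$$
Let $\pi_k=P(|X|\le k)$. Put $\xi_k=1$ in Model I and $\xi_k=X-E(X\mid|X|\le k)$ in Model II, and let $\Sigma_k=E(\xi_k\xi_k^t\mid|X|\le k)$. For large $k$ define
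$$\zeta_k=-\pi_k^{-1}1\{|X|\le k\}(I_k\Sigma_k)^{-1}\xi_k\Big\{\phi_k(e)-\int\phi_kf\Big\},\qquad L_k=P_n\zeta_k.$$
We write $O^*(x)$ for a quantity of norm at most $Ck^Cx$, where $C$ does not depend on $k$, $n$ or the trial value $b$.

LEMMA 1. *As $k\to\infty$, $I_k\to I$ and $\Sigma_k\to\Sigma$. Moreover $E\zeta_k=0$, $\zeta_k=O^*(1)$, and $\zeta_k\to\zeta=-(I\Sigma)^{-1}\xi\phi(e)$ in $L_2$.*

PROOF. Partial integration gives $D_k=-\int B_k\phi f$. Hence $a_k$ minimizes
$$\int(a^tB_k-\phi)^2f+k^{-2}|a|^2.$$
Let $h$ be smooth with compact support, and odd in Model I. Its linear interpolant $a^tB_k$ converges uniformly to $h$ and has $|a|^2=O(k)$. Such $h$ approximate $\phi$ in $L_2(f)$, so $\phi_k\to\phi$ in $L_2(f)$. It follows that $I_k=\int\phi_k\phi f\to I$ and $\int\phi_kf\to0$.

By (A-2), $1\{|X|\le k\}\xi_k\to\xi$ in $L_2$. The remaining claims follow from the independence of $X$ and $e$ and from $|a_k|\le k^2|D_k|$. □

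If $\alpha$ ranges over a bounded set, this approximation is uniform, because $f$ and $h$ are merely translated. All later bounds are then uniform in $\alpha$ and $\beta$ as well.

LEMMA 2. *There is a $k_0$ such that, for $k\ge k_0$, outside an event of probability $O^*(\exp\{-nr_k^{3/2}/2\})$,*
$$|L_k|\le r_k^{7/10},\qquad\sup_{|b-\beta|\le r_k^{2/3}}|N_k(b)-\beta-L_k|\le r_k^{5/4}.$$

PROOF. Put $s=r_k^{2/3}$. Let $J(e)$ indicate that $e$ is within $ks$ of a knot $j/k$, $|j|\le k^2+1$. By (A-1), $f$ is bounded, so $EJ=O^*(s)$.

Consider the functions $1\{|X|\le k\}m(X)g(e)$, where $m$ is a monomial of degree at most two and $g$ is $1$, $J$, or an entry of $B_k$, $B_k'$ or $B_kB_k^t$. There are $O^*(1)$ of them, each bounded by $O^*(1)$. By Hoeffding's inequality, outside an event of the stated probability, all their $P_n$-averages are within $O^*(r_k^{3/4})$ of their means. For large $k$ the same holds for the $P_{n,k}$-averages and the conditional means. In particular, $L_k=O^*(r_k^{3/4})$ and $P_{n,k}J=O^*(s)$.

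Let $\delta=b-\beta$ with $|\delta|\le s$. A retained observation has $|\bar e-e|\le ks$, and $B_k$ is linear between $e$ and $\bar e$ unless $J(e)=1$. Thus
$$B_k(\bar e)=B_k(e)-B_k'(e)X^t\delta+O^*(sJ(e)),\qquad B_k'(\bar e)=B_k'(e)+O^*(J(e)).$$
Hence $\hat A-A_k$, $\hat D-D_k$ and $\hat\Sigma-\Sigma_k$ are $O^*(s)$. Both $\hat A^{-1}$ and $A_k^{-1}$ have operator norm at most $k^2$, so $\hat a-a_k$ and $\hat I-I_k$ are also $O^*(s)$.

The same expansion gives
$$M_k(b)=P_{n,k}\,\xi_k\Big\{B_k(e)-\int B_kf\Big\}^t-\Sigma_k\delta D_k^t+O^*(s^2).$$
Here we used $\int B_kf=0$ in Model I. In Model II we used $P_{n,k}\hat\xi=0$ to center $B_k$; replacing $\hat\xi$ by $\xi_k$ then costs a product of two $O^*(s)$ averages.

Both leading terms are $O^*(s)$, and $-D_k^ta_k=I_k$. Therefore
$$M_k(b)\hat a=I_k\Sigma_k(\delta-L_k)+O^*(s^2).$$
Since $I_k\Sigma_k$ tends to a positive definite matrix, (1) yields $N_k(b)-\beta=L_k+O^*(r_k^{4/3})$. The radii decrease geometrically, so the powers of $k$ are absorbed for large $k$. □

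LEMMA 3. *For each fixed $k$, $b_k$ satisfies* (A-3).

PROOF. If $\pi_k=0$, then $b_k=b_{k-1}$ almost surely. Otherwise, since $\hat I\hat\Sigma$ is nonnegative definite, $\hat a$ is bounded and $B_k$ is Lipschitz,
$$|b_k-b_{k-1}|\le C_k\{\|M_k(\beta)\|+|b_{k-1}-\beta|\}.$$
The matrix $M_k(\beta)$ is a function of finitely many bounded averages. This function is continuous and zero at their means, by symmetry in Model I and by independence in Model II. Hoeffding's inequality and induction on $k$ finish the proof. □

The next lemma is the main step.

LEMMA 4. *Let $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon^2\ge1$, and put $m=\lfloor\log_2(1/\varepsilon)\rfloor$. For all $\eta,A>0$ and all large $n$,*
$$P(|\hat\beta_n-\beta-L_m|>5\eta\varepsilon)\le\exp(-An\varepsilon^2).$$

PROOF. Enlarge $k_0$ so that, for $k\ge k_0$,
$$r_k\le1,\qquad r_k^{7/10}+r_k^{5/4}\le r_{k+1}^{2/3},\qquad r_k^{5/4}+r_{k+1}^{5/4}\le r_{k+1}/2.\tag{4}$$
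Let $k^*$ be the last index with $r_{k^*}\ge\eta\varepsilon$. For large $n$ we have $k_0<k^*<\log_2n$. Consider four events:

(a) $|b_{k_0-1}-\beta|\le r_{k_0}/4$ and $|L_{k_0}|\le r_{k_0}/2$;

(b) the conclusions of Lemma 2 hold for $k_0\le k\le k^*$;

(c) $|L_k-L_{k-1}|\le r_k/2$ for $k_0<k\le k^*$;

(d) $|L_{k^*}-L_m|\le\eta\varepsilon$.

We claim that on their intersection
$$b_k=N_k(b_{k-1})\quad\text{and}\quad|b_k-\beta-L_k|\le r_k^{5/4},\qquad k_0\le k\le k^*.$$
For $k=k_0$ this follows from (a), (b) and (4). Suppose it holds for some $k<k^*$. Then $|b_k-\beta|\le r_{k+1}^{2/3}$, so Lemma 2 applies to $N_{k+1}(b_k)$. By (c) and (4), $|N_{k+1}(b_k)-b_k|\le r_{k+1}$. The next step is therefore not shortened, and the claim follows.

The steps after $k^*$ have total length at most $r_{k^*}<2\eta\varepsilon$. With (d), this gives $|\hat\beta_n-\beta-L_m|\le5\eta\varepsilon$.

It remains to bound the probabilities of failure. By Lemma 3 and Hoeffding's inequality, (a) fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. Event (b) fails with probability at most
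$$C\{\log(1/\varepsilon)\}^C\exp\{-\tfrac12\eta^{3/2}\varepsilon^{-1/2}n\varepsilon^2\}.$$
Both bounds are eventually below $\exp(-An\varepsilon^2)$.

For (c), Lemma 1 shows that $\zeta_k-\zeta_{k-1}$ is centered, is $O^*(1)$, and tends to 0 in $L_2$. Bernstein's inequality, applied to each coordinate, gives
$$P(|L_k-L_{k-1}|>r_k/2)\le2p\exp(-c_knr_k^2),$$
where $c_k>0$ and $c_k\to\infty$. Now $r_k\ge2^{k^*-k}\eta\varepsilon$. For large $n$ we have $c_k4^{k^*-k}\eta^2\ge A+k^*-k$ throughout $k_0<k\le k^*$. So (c) fails with probability at most $4p\exp(-An\varepsilon^2)$.

Finally, $\zeta_{k^*}-\zeta_m$ tends to 0 in $L_2$ and is bounded by a power of $\log(1/\varepsilon)$. Bernstein's inequality bounds the failure probability of (d) by $2p\exp(-An\varepsilon^2)$. Constant factors can be dropped, because $A$ is arbitrary and $n\varepsilon^2\ge1$. □

PROOF OF THEOREM 1. Take $\varepsilon=n^{-1/2}$ in Lemma 4. With Lemma 1 this gives $\hat\beta_n-\beta=P_n\zeta+o_P(n^{-1/2})$, which proves (i).

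For (ii), note that $\varepsilon_n\sup|\zeta_m|\to0$. Thus, for each $u$,
$$\frac1{n\varepsilon_n^2}\log E\exp(n\varepsilon_nu^tL_m)=\varepsilon_n^{-2}\log E\exp(\varepsilon_nu^t\zeta_m)\to\tfrac12u^t(I\Sigma)^{-1}u.$$
By the Gärtner–Ellis theorem, this limit implies that $L_m/\varepsilon_n$ obeys the large deviation principle with speed $n\varepsilon_n^2$ and rate $Q$. The principle passes to any sequence $Z_n$ such that
$$(n\varepsilon_n^2)^{-1}\log P(|Z_n-L_m/\varepsilon_n|>\eta)\to-\infty\quad\text{for all }\eta>0$$
[Dembo and Zeitouni (1998), Theorems 2.3.6 and 4.2.13]. By Lemma 4, $Z_n=(\hat\beta_n-\beta)/\varepsilon_n$ is such a sequence. □

## 8. Tail bounds for the sign estimates.

We prove Theorem 3, taking $\theta=0$. A step function with $j$ pieces is a function that is constant on each of $j$ intervals partitioning $[0,\infty)$. For a center $c$ and a step function $\chi$ with $|\chi|<1$, put
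$$g_+(y)=\frac{f(y+c)}{1-\chi(y)},\qquad g_-(y)=\frac{f(y-c)}{1+\chi(y)},\qquad\Gamma(c,\chi)=\int_0^\infty(g_++g_-).$$
If $s$ is the sign of $Y-c$, then
$$\Gamma(c,\chi)=E\{1-\chi(|Y-c|)s\}^{-1}\ge\tfrac12.$$
Rounding $\chi$ toward zero to values in $\mathcal V$ increases $\Gamma$ by at most $1/n$. If $\chi\ge0$ and $g_+\le g_-$, rounding preserves both properties.

LEMMA 5. *Let $c$ be a constant or a Walsh average, and condition on the observations, at most two, that define it. Let $\chi$, which may depend on $c$, have $j$ pieces and values in $\mathcal V$. Then*
$$E\{1/W(c)\}\le4(2n)^{2j+2}\Gamma(c,\chi)^n.$$
*If $\chi\ge0$ and $g_+\le g_-$, the same bound holds for $E\{W_+(c)/W_-(c)\}$.*

PROOF. Let $y_1\le\dots\le y_n$ be the distances of the observations from $c$. The vector $(-\chi(y_i))$ has at most $j$ runs. Hence $W(c)$, and also $W_-(c)$ when $\chi\ge0$, is at least
$$(2n)^{-2j}\prod_i\{1-\chi(y_i)s_i\}.$$
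In the reciprocal of the product, each conditioned observation contributes at most $n$. The other factors are independent with mean $\Gamma\ge1/2$. This proves the first bound.

For the second, use $W_+(c)\le\sum_{x\ge0}w(x)\prod_i(1+x_is_i)$, and condition also on the distances of the other observations. The ranks are then fixed and the remaining signs are independent. For each such sign and each $x_i\ge0$,
$$E\,\frac{1+x_is_i}{1-\chi(y_i)s_i}=\frac{(1+x_i)g_+(y_i)+(1-x_i)g_-(y_i)}{f(y_i+c)+f(y_i-c)}\le\frac{g_+(y_i)+g_-(y_i)}{f(y_i+c)+f(y_i-c)}.$$
The last expression does not involve $x$, and its mean over the distance of that observation is $\Gamma$. Each conditioned observation contributes at most $2n$. Summing the weights completes the proof. □

LEMMA 6. (i) *Let $f$ be symmetric unimodal, $c>0$ and $0<\eta\le1/2$. There is a $\chi\ge0$ with at most $C\eta^{-1}\log(1/\eta)$ pieces, $C$ universal, such that $g_+\le g_-$ and*
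$$\Gamma(c,\chi)\le\tfrac12\{1+\rho_f(c)\}+3\eta^2.$$

(ii) *For every symmetric $f$ and $\eta>0$ there is a $j$ such that, for every $c$, some $\chi$ with at most $j$ pieces has $\Gamma(c,\chi)\le\frac12\{1+\rho_f(c)\}+\eta$.*

PROOF. Write $A=\sqrt{f(y+c)}$ and $B=\sqrt{f(y-c)}$, so that
$$\int_0^\infty\tfrac12(A+B)^2=\tfrac12\{1+\rho_f(c)\}.$$

(i) Here $t=A/B\le1$. If $\chi=(1-\tau)/(1+\tau)$ with $\tau>0$ and $t\le\tau\le1$, then $g_+\le g_-$ and
$$g_++g_--\tfrac12(A+B)^2=\frac{(\tau B-A)^2}{2\tau}.\tag{5}$$
We choose a step function $\tau$ that makes (5) small.

Put $h=\sqrt{2cf}$. Unimodality gives $h(y+c)\le1$ for $y\ge0$. Take levels from $\eta^3$ to $\eta^{-2}$ that include $\eta$ and have successive ratios at most $1+\eta$. The function $h(y+c)$ is monotone, and $h(y-c)$ is monotone on each side of $c$. So $[0,\infty)$ splits into $O(\eta^{-1}\log(1/\eta))$ intervals, on each of which neither function crosses a level.

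Where $h(y-c)\le\eta$, take $\tau=1$. Then (5) is at most $(B^2-A^2)/2$. The part of this set with $y\le c$ contributes at most $\eta^2/4$ to the integral. The part with $y>c$ is a half-line starting at some $c+z$, and it contributes at most $\frac12\int_z^{z+2c}f\le\eta^2/2$.

On each remaining interval take $\tau=\max(\eta^2,\sup t)$. If $\tau=\eta^2$, then (5) is at most $\eta^2B^2/2$. Otherwise $h(y-c)\le\eta^{-2}$ and $h(y+c)>\eta^3$ on that interval, so both functions vary by a factor of at most $1+\eta$. Then $\tau-t\le2\eta\tau$, and (5) is at most $2\eta^2B^2$. The total excess is less than $3\eta^2$.

(ii) Let $0<\delta<1/2$. Choose an even step function $\tilde f\ge0$ with $\int|f-\tilde f|\le\delta^2$, and form $\tilde A,\tilde B$ from it. Put
$$\chi=(1-\delta)\frac{\tilde B-\tilde A}{\tilde B+\tilde A},\qquad 0/0=0.$$
The number of pieces is bounded uniformly in $c$. Since $1\pm\chi\ge\delta$, replacing $f$ by $\tilde f$ in $\Gamma$ costs at most $\delta$. Hence
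$$\Gamma(c,\chi)\le\delta+\frac1{1-\delta}\int_0^\infty\tfrac12(\tilde A+\tilde B)^2\le\tfrac12\{1+\rho_f(c)\}+C\delta,$$
where the last step uses $\|\sqrt f-\sqrt{\tilde f}\|_2\le\delta$. □

PROOF OF THEOREM 3. (i) If $\hat\theta^U>\varepsilon$, then $W_+(\varepsilon)>W_-(\varepsilon)$. If $\hat\theta^U\le-\varepsilon$, then $W_-(c)\ge W_+(c)$ at some Walsh average $c\le-\varepsilon$. The event $\hat\theta^U=\varepsilon$ is null.

Apply Markov's inequality and Lemma 5 to each of these at most $n^2$ events. For negative $c$ use the mirror image of the lemma, whose proof does not depend on how the tie at $c$ is broken. Take $\chi$ from Lemma 6(i) with $\eta=n^{-1/3}/2$, and round it. Since $\rho_f(|c|)\le e^{-K}$,
$$R_n(\hat\theta^U,f,\varepsilon)\le4n^2(2n)^{2j+2}\Big(\frac{1+e^{-K}}2+3\eta^2+\frac1n\Big)^n,\qquad j\le Cn^{1/3}\log n.$$
The claim follows because $(1+e^{-K})/2\ge1/2$.

(ii) At $c=0$ the signs are fair, independent, and independent of the distances. So $EW(0)\le1$. If $|\hat\theta^S|\ge\varepsilon$, then $W(c)\le W(0)$ at some Walsh average with $|c|\ge\varepsilon$.

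Put $\Gamma_0=(1+e^{-K})/2+2\eta$. For $n\ge1/\eta$ and any $\lambda>0$, Lemmas 5 and 6(ii) give
$$R_n(\hat\theta^S,f,\varepsilon)\le\lambda^{-1}+4n^2(2n)^{2j+2}\lambda\Gamma_0^n,$$
with $j$ independent of $n$. Take $\lambda=\Gamma_0^{-n/2}$, let $n\to\infty$, and then let $\eta\to0$. □

## 9. Lower bounds.

We start with a form of Chernoff's tilting argument.

LEMMA 7. *Let $p_0,p_1$ be densities with $\rho=\int\sqrt{p_0p_1}>0$. Let $\mu$ be the mean of $\Lambda=\log(p_1/p_0)$ under the density $\sqrt{p_0p_1}/\rho$. Every test between $p_0$ and $p_1$ based on $n$ observations has an error probability of at least*
$$\tfrac12\rho^n\exp\{-n|\mu|/2-\sqrt{2n(1-\rho)/\rho}\}.$$
*Moreover,*
$$\rho|\mu|\le\int\frac{|\sqrt{p_1}-\sqrt{p_0}|^3}{\sqrt{p_1}+\sqrt{p_0}}.\tag{6}$$

PROOF. The sum of the two error probabilities is at least
$$\int\min(p_0^{\otimes n},p_1^{\otimes n})=\rho^nE\exp\Big(-\tfrac12\Big|\sum\Lambda_i\Big|\Big),$$
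with expectation under the tilted density.

Write $x=\sqrt{p_1}$, $y=\sqrt{p_0}$ and $s=\Lambda/2$. Then $(x-y)^2=2xy(\cosh s-1)\ge xys^2$, so $E\Lambda^2\le8(1-\rho)/\rho$. Jensen's inequality gives the first claim.

For the second, $\rho\mu=\int\{xy\Lambda-(x^2-y^2)\}$. Where $xy>0$ the integrand is $2xy(s-\sinh s)$, and
$$\sinh|s|-|s|\le\sinh|s|-2\tanh(|s|/2)=(\cosh s-1)\tanh(|s|/2).$$
Since $\tanh(|s|/2)=|x-y|/(x+y)$, the integrand is bounded in absolute value by that of (6). The same bound is immediate where $xy=0$. □

PROOF OF THEOREM 2. For (ii), apply Lemma 7 to $\theta=\pm s$. Reflection shows that $\mu=0$.

For (i), let $u=\Sigma^{-1}v/(v^t\Sigma^{-1}v)$. Take the two parameter values that shift the regression function by $\pm\varepsilon_n\xi^tu$. Their values of $v^t\beta$ differ by $2\varepsilon_n$.

Under (A-1), $\sqrt f$ has the derivative $\phi\sqrt f/2$ in $L_2$. By (A-2) and dominated convergence,
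$$(\sqrt{p_1}-\sqrt{p_0})/\varepsilon_n\to-\xi^tu\,\phi\sqrt f\quad\text{in }L_2.$$
Hence $1-\rho\sim\varepsilon_n^2I/(2v^t\Sigma^{-1}v)$. The ratio $|\sqrt{p_1}-\sqrt{p_0}|/(\sqrt{p_1}+\sqrt{p_0})$ is at most 1 and tends to 0 where $f>0$. Thus (6) gives $\mu=o(\varepsilon_n^2)$, and Lemma 7 applies. □

PROOF OF THEOREM 4. By rescaling, take $\varepsilon=1/2$. Let $g$ be smooth, positive, even and 2-periodic. Let $q$ be smooth, odd and nondecreasing, with $q(x+2)=q(x)+2$. For small $h>0$ and $i=0,1$, define densities $p_i$ by
$$\sqrt{p_i(x)}\propto g(x)\,\operatorname{sech}\{h(q(x)-i)\}.$$
Then $p_i$ is symmetric about $i$. Put $f_i=p_i(\cdot+i)$. Each $\log f_i$ is Lipschitz, so the information is finite. The two densities share their periodic structure, which therefore does not help to separate them. All limits below are as $h\to0$.

*Closeness of $p_0$ and $p_1$.* The function $q(x)-x$ is bounded, and $\tanh(hx)$ has mean zero under $p_0$. So the normalizing constants have ratio $1+O(h^2)$ and, uniformly in $x$,
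$$\sqrt{p_1/p_0}=1+h\tanh(hx)+O(h^2).$$
Periodic factors average out as $h\to0$, and $\int\tanh^2\operatorname{sech}^2/\int\operatorname{sech}^2=1/3$. In Lemma 7 we therefore have
$$1-\rho\sim h^2/6,\qquad\mu=O(h^3).\tag{7}$$

*The unimodal case.* Take $g=1$, so that the $f_i$ are unimodal. Uniformly in $x$,
$$\sqrt{p_i(x+1)/p_i(x)}=1-h\tanh(hx)\{q(x+1)-q(x)\}+O(h^2).$$
Hence $K_{f_i}(1/2)\sim mh^2/6$, where $m$ is the average of $\{q(x+1)-q(x)\}^2$ over a period.

Let $q$ be constant outside short intervals about the odd integers. The increment $q(x+1)-q(x)$ is then 2 on nearly half of each period, and $m$ is as close to 2 as we wish. Step-like densities also underlie the lower bound of Compton and Valiant (2025).

*The general case.* Take $q(x)=x$ and $g(x)=2+\cos\pi x$. The product $g(x)g(x+d)$ equals $4+\frac12\cos\pi d$ plus harmonics of frequencies $\pi$ and $2\pi$. Three integrations by parts show that the harmonics contribute $O(h^3)$ to $\rho_{f_i}(d/2)$, uniformly in $d$. Since $\int\operatorname{sech}(x)\operatorname{sech}(x+t)\,dx=2t/\sinh t$,
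$$\rho_{f_i}(d/2)=\frac{8+\cos\pi d}9\cdot\frac{hd}{\sinh hd}+O(h^3).$$
For fixed $\delta>0$ this is bounded away from 1 on $1\le d\le2-\delta$. For $d\ge2-\delta$ it is at most $1-(2-\delta)^2h^2/6+O(h^3)$. At $d=2$ it equals $1-4h^2/6+O(h^3)$. Thus $K_{f_i}(1/2)\sim mh^2/6$ with $m=4$.

*Proof of* (i). In each case we can arrange that $(1+\eta/2)/m<\kappa+\eta$. Choose $h$ by $mh^2/6=(1+\eta/2)K_0$. For small $K_0$ we then have $K_0\le K_{f_i}(1/2)\le2K_0$. No estimate can be at distance less than $1/2$ from both centers 0 and 1. So (7) and Lemma 7 give (i).

*Proof of* (ii). Write $f=f_i$. We use a tournament in the manner of Birgé (1983). Call $t\in n^{-1}Z$ *unbeaten* if its likelihood exceeds that of every lattice point at distance at least $2\varepsilon-4/n$ from it. The unbeaten points have diameter less than $2\varepsilon-4/n$. Let $T_n$ be the midpoint of their range, or 0 if there are none.

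Let $t_0$ be a lattice point nearest to $\theta$. If $t_0$ is unbeaten, then $|T_n-\theta|<\varepsilon$. Because $\log f$ is Lipschitz, $P_\theta\le CP_{t_0}$ for samples of size $n$. Markov's inequality for the square root of the likelihood ratio gives
$$R_n(T_n,f,\varepsilon)\le C\sum_{t\in n^{-1}Z,\ |t|\ge2\varepsilon-4/n}\rho_f(t/2)^n\le Cn\Big\{\sup_{s\ge\varepsilon-2/n}\rho_f(s)\Big\}^{n-1},$$
since $\rho_f$ decays exponentially. The continuity of $\rho_f$ and Theorem 2(ii) complete the proof. □
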